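# Chinese Remainder Pooling with a Nearly Linear Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chinese remainder designs pool specimens by their residues modulo a list of integers, called windows. The guarantees available for them need more than $d^2$ queries, and more than $d$ aliquots of each specimen, to find $d$ carriers. We show that both costs can be avoided when queries report allele counts rather than presence or absence. For all $d\le n$ and every fixed $\varepsilon>0$, we construct an explicit Chinese remainder design for $n$ specimens with weight $2^{O((\log\log n)^2)}$ and $d^{1+\varepsilon}2^{O((\log\log n)^2)}$ queries. Its counts determine every set of at most $d$ carriers, and a deterministic decoder runs within the same bound as the number of queries. The windows are composite and share prime factors. If two specimens may meet in at most one pool, $\sqrt{nd}\,n^{o(1)}$ queries suffice, compared with at least $d\sqrt n$ for light-weight disjunct designs. The construction also gives a deterministic sparse discrete Fourier transform of any length $n$, with an $\ell_1/\ell_1$ guarantee up to a negligible additive error, using $d^{1+\varepsilon}2^{O((\log\log n)^2)}$ samples and arithmetic operations. All results are asymptotic, and the constants are large.

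## I. INTRODUCTION

A carrier screen looks for the few individuals in a large cohort who hold a risk allele. Sequencing pools of specimens saves barcodes, but each pool that a specimen joins costs material and robot time. A design is therefore judged both by its number of queries $t$ and by its *weight* $w$, the number of pools per specimen.

Erlich, Gordon, Brand, Hannon and Mitra [1] proposed the *light Chinese design* for this task. The $n$ specimens are numbered consecutively, and each of $w$ windows $q_1,\dots,q_w$ near $\sqrt n$ splits them into residue classes. The pooling pattern is periodic, which makes it simple to automate. With $w=d+1$ the design is $d$-disjunct, so it finds $d$ carriers with about $(d+1)\sqrt n$ queries. It saves nothing once $d$ reaches $\sqrt n$.

Disjunctness uses only the presence of an allele in a pool, whereas a sequencer also measures its abundance. The simulations in [1] decoded far more carriers than were guaranteed, and that paper ends by asking for a weaker sufficient condition. This leads to our question: *if counts are available, how few queries does a Chinese remainder design need in order to find every set of $d$ carriers?*

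We show that the answer is $d$, up to a factor $n^{o(1)}$. For $0<\varepsilon\le1$, put

$$N=\lceil\log_2 n\rceil,\qquad \Gamma=2^{\varepsilon^{-3}\log_2^2(N/\varepsilon)}. \tag{1}$$

For fixed $\varepsilon$, the overhead $\Gamma$ is $2^{O((\log\log n)^2)}$. We prove three results.

1. An explicit Chinese remainder design with weight $\Gamma^{O(1)}$ and $d^{1+\varepsilon}\Gamma^{O(1)}$ queries recovers any $d$ carriers from exact counts, in $d^{1+\varepsilon}\Gamma^{O(1)}$ operations (Theorem 13).
2. Under the condition $\operatorname{lcm}(q_i,q_j)\ge n$ imposed in [1], the same weight and $\sqrt{nd}\,d^{\varepsilon}\Gamma^{O(1)}$ queries suffice (Corollary 14).
3. The discrete Fourier transform of any vector of length $n$ can be approximated deterministically with $d^{1+\varepsilon}\Gamma^{O(1)}$ samples and exact arithmetic operations. The $\ell_1$ error is a constant times that of the best $d$-term approximation, plus a negligible term (Theorem 15).

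The construction rests on one feature of residues: several of them together are again a single residue, modulo the least common multiple. Certain randomness extractors output nothing but a few selected coordinates of a codeword. When the code is the Chinese remainder code, each selection is a window.

### A. Related work

The Chinese remainder sieve of Eppstein, Goodrich and Hirschberg [2] uses $d^2\operatorname{polylog}n$ queries. With presence/absence readings a quadratic cost is unavoidable [3]. Indeed, a $d$-disjunct matrix with more columns than rows has at least $(d+1)^2$ rows [4], [5]. Residue classes have also been used with linear measurements, in compressed sensing [6], data streams [7] and sparse Fourier analysis [8]. Those analyses bound the overlap of pairs of columns, and they remain quadratic in $d$.

Lund and Potukuchi [9] showed that about $\sqrt d$ random coordinates of a code of large distance, up to logarithmic factors, make sets of size $d$ expand. This corresponds to about $d^{3/2}$ queries. For planar point sets, line counts in $w$ directions determine $2^{\Omega(w/\log w)}$ points if the directions are generic [10], and $\Omega(w^2)$ lattice points for any lattice directions [11]. These two results do not give a nearly linear number of queries.

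Without periodicity, explicit designs of nearly linear size are known from extractors and expanders [12]–[14]. Our contribution is to reach this size with residue classes alone. We know of no earlier construction of that kind.

Periodicity is also what yields the Fourier result. Cheraghchi and Indyk [15] obtained a deterministic $d^{1+\varepsilon}\operatorname{polylog}n$ algorithm for the Walsh–Hadamard transform. For cyclic groups, the deterministic sublinear-time algorithms known to us that tolerate arbitrary tails are at least quadratic in $d$ [8], [16], [17], although they control stronger error norms. Random sample sets of size $d\operatorname{polylog}n$ are known to suffice [18], but they are not explicit.

Our tools come from pseudorandomness. We use the Nisan–Wigderson generator [19] as in Trevisan's extractor [20], with the weak designs of Raz, Reingold and Vadhan [21]. Outputting the lookup tables of that argument, as we do in Lemma 7, is an idea of Ta-Shma, Umans and Zuckerman [22]. Hashing a *given* set by choosing one prime after another appears in [23], whereas our list serves all sets at once. Our decoder combines sparse matching pursuit [24] with Iwen's identification by residues [8], following the plan of [15].

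Section II fixes the model. Section III constructs the windows, and Section IV gives the decoder and the consequences for carrier screens. Section V treats the Fourier transform, and Section VI lists what remains open.

## II. GENOTYPING FROM COUNTS - PRELIMINARIES

### A. Notations

We write $[n]=\{0,\dots,n-1\}$ and assume $n\ge16$, so that $N\ge4$. Also $1\le d\le n$. The symbol $\log$ is the binary logarithm. From here on, all constants in $O(\cdot)$ are absolute.

For a vector $f$ indexed by $[n]$, let $\sigma_d(f)$ be the $\ell_1$ norm that remains after its $d$ entries of largest magnitude are deleted. The *class sums* of $f$ are

$$f[a\bmod q]=\sum_{x\equiv a\ (\mathrm{mod}\ q)}f_x .$$

### B. Chinese Designs

**Definition 1.** The *Chinese design* with windows $Q=(q_1,\dots,q_w)$ has one query for each $j$ and each residue $a$ modulo $q_j$. This query returns $f[a\bmod q_j]$. The weight is $w$, and the number of queries is $t=\sum_jq_j$. The design is *light* if $\operatorname{lcm}(q_i,q_j)\ge n$ whenever $i\ne j$.

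Windows may repeat in the list. In a light design, two specimens share at most one pool.

A *genotype vector* is a vector $f\in\{0,1,2\}^n$ that lists how many copies of a risk allele each specimen holds. Different alleles and loci are decoded separately from the same pools.

### C. Counts from the Compositional Channel

In the channel model of [1], each read is a random allele from the pool, possibly misread. Suppose there are two alleles, with known error rates $\alpha$ (normal to risk) and $\alpha'$ (risk to normal), where $\alpha+\alpha'<1$. If a pool of $r$ specimens holds $c$ risk alleles, a read reports the risk allele with probability

$$\alpha+(1-\alpha-\alpha')\frac{c}{2r}.$$

By Hoeffding's inequality, $8r^2(1-\alpha-\alpha')^{-2}\ln(2t/\xi)$ reads per pool give all $t$ counts exactly, after rounding, with probability at least $1-\xi$. We therefore take the counts as our data, and we do not optimize the sequencing depth.

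## III. QUERY DESIGN

### A. Constraints on Chinese Designs

**Lemma 2.** A design that distinguishes all sets of $d$ carriers by their counts has
$$t\ge \frac{d\log(n/d)}{\log(d+1)}.$$
A Chinese design with $t<n$ that distinguishes all real vectors with at most $d$ nonzero entries has $w>\log(2d)$.

*Proof.* There are at least $(n/d)^d$ sets and at most $(d+1)^t$ outcomes, which gives the first bound.

For the second, the polynomial $\prod_j(1-z^{q_j})$ has degree $t<n$ and at most $2^w$ terms. All class sums of its coefficient vector vanish. If $2^w\le2d$, this vector is the difference of two distinct vectors, each with at most $d$ nonzero entries. ∎

So the number of queries cannot fall much below $d$, and for real signals the weight must grow with $d$. In place of disjunctness we use the following form of lossless expansion.

**Definition 3.** A window $q$ *isolates* $x$ in $S\subseteq[n]$ if no other element of $S$ is congruent to $x$ modulo $q$. A random window $q$ is *$(K,\delta)$-isolating* if, for every nonempty $S\subseteq[n]$ with $|S|\le K$,

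$$\Pr[q\text{ does not isolate }x\text{ in }S]\le\delta,$$

where $x$ is uniform in $S$ and independent of $q$. A list is $(K,\delta)$-isolating if a uniformly chosen entry of it is.

A random prime somewhat larger than $K\log n$ has this property, but there are more than $K$ such primes. We need windows of nearly the same size drawn from a far shorter list.

### B. Choosing the Prime Factors

Fix $0<\gamma\le1/2$, and set

$$\ell=\Big\lceil\frac{20}{\gamma}\log\frac N\gamma\Big\rceil,\qquad L=(1+\gamma)\ell,\qquad \theta=2^{-(1-\gamma)\ell},\qquad \eta=\sqrt{(N+1)2^{-\gamma\ell}} .$$

Since $2^{\gamma\ell}\ge(N/\gamma)^{20}$, we have

$$2\ell\le2^{\gamma\ell},\qquad 2^{-\ell}\le\eta^2,\qquad \eta\le\frac1{200N}. \tag{2}$$

Call the first $2^\ell$ primes the *base primes*, and label them $p_a$ with $a\in\{0,1\}^\ell$. For $i\ge6$, the $i$-th prime is less than $i(\ln i+\ln\ln i)$ [25]. Hence each base prime is at most $2\ell2^\ell\le2^L$.

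A nonzero integer of magnitude below $n$ has at most $N$ prime divisors. Thus, for distinct $x,x'\in[n]$ and a uniform base prime $p$,

$$\Pr[x\equiv x'\ (\mathrm{mod}\ p)]\le N2^{-\ell}. \tag{3}$$

Drawing all factors of a window independently would give too many windows. We read them instead from one random *seed* $y$, a uniform binary array with $\ell$ rows and $b$ columns. The number $b$ is chosen later.

A *selector* $s$ picks one cell in each row, and $y(s)\in\{0,1\}^\ell$ is the string in those cells. Let $|s\cap s'|$ be the number of cells picked by both $s$ and $s'$. Put $\rho=(1+1/b)^\ell$. The next lemma is from [21], and we include its short proof.

**Lemma 4.** There are selectors $s_1,s_2,\dots$ such that, for every $i$,
$$\sum_{j<i}2^{|s_i\cap s_j|}\le\rho(i-1).$$
The first $m$ of them can be computed in time polynomial in $m$, $\ell$ and $b$.

*Proof.* Given $s_1,\dots,s_{i-1}$, choose $s_i$ uniformly. Each term then has expectation $(1+1/b)^\ell$. Fix the cells of $s_i$ one row at a time, never increasing the conditional expectation of the sum. ∎

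From the seed we define three integers for each $i\ge1$:

- the prime $P_i=p_{y(s_i)}$;
- the *prefix window* $A_i=\operatorname{lcm}(P_1,\dots,P_i)$, with $A_0=1$;
- the *table window* $T_i$, the least common multiple of the values of $A_{i-1}$ over all seeds that agree with $y$ outside the cells of $s_i$.

By definition, $A_{i-1}$ divides $T_i$. The window $T_i$ depends only on cells outside $s_i$, so $P_i$ is a uniform base prime even after those cells are fixed. As the cells of $s_i$ vary, $P_j$ takes $2^{|s_i\cap s_j|}$ values. Lemma 4 therefore gives

$$\log T_i\le\rho(i-1)L. \tag{4}$$

Now fix a nonempty $S\subseteq[n]$, and let $x$ be uniform in $S$ and independent of $y$. Write

$$c(q)=|\{x'\in S:\ x'\equiv x\ (\mathrm{mod}\ q)\}| .$$

The next lemma says that $P_i$ shrinks the class of $x$ almost as much as an independent prime would, unless the table window has already made that class small.

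**Lemma 5.** For every $i\ge1$,

$$\Pr\big[\,c(T_i)\ge2^\ell\ \text{ and }\ c(A_i)>\theta\,c(A_{i-1})\,\big]\le\eta .$$

*Proof.* Let $\mathcal B$ be the event $c(T_i)\ge2^\ell$, and put

$$R=\frac{c(A_i)}{c(A_{i-1})},\qquad R'=\frac{c(\operatorname{lcm}(T_i,P_i))}{c(T_i)} .$$

First fix $y$. Let $G$ be a nonempty class of $S$ modulo $T_i$. Since $A_{i-1}$ divides $T_i$, the set $G$ lies in a single class $F$ of $S$ modulo $A_{i-1}$. Let $G_a$ and $F_a$ be the parts of $G$ and $F$ with residue $a$ modulo $P_i$. Then

$$\mathbb E\Big[\frac R{R'}\,\Big|\,y,\ x\in G\Big]=\sum_{a:\,G_a\neq\emptyset}\frac{|G_a|}{|G|}\cdot\frac{|F_a|/|F|}{|G_a|/|G|}\le1 .$$

Hence $\mathbb E[R/R']\le1$.

Next fix $x$ and the cells outside $s_i$. This fixes the class $G$ of $x$ modulo $T_i$ and decides $\mathcal B$, while $P_i$ is still uniform. By (3), the conditional expectation of $R'$ is at most $1/|G|+N2^{-\ell}$. Hence $\mathbb E[R'\mathbf 1_{\mathcal B}]\le(N+1)2^{-\ell}$.

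By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\sqrt R\,\mathbf 1_{\mathcal B}\big]\le\sqrt{\mathbb E[R/R']\;\mathbb E[R'\mathbf 1_{\mathcal B}]}\le\sqrt{(N+1)2^{-\ell}}=\eta\sqrt\theta .$$

Markov's inequality completes the proof. ∎

### C. Choosing the Query Windows

We use Lemma 5 twice. A prefix window does most of the separation at almost no excess cost. Table windows then finish the work, and their larger cost is paid only on the small classes that remain.

**Lemma 6.** Suppose that $\rho\le1+\gamma$ and $1\le k\le N$. Let $m=\lfloor k/L\rfloor$. Then $A_m\le2^k$, and whenever $|S|\le2^k$,

$$\Pr\big[\log c(A_m)>3\gamma k+3\ell\big]\le\frac1{100}.$$

*Proof.* The size bound is immediate. Let $\kappa=\log|S|$. We may assume $\kappa>2\ell$, since otherwise the event is empty. Put

$$m'=\Big\lfloor\frac{\kappa-2\ell}{(1+\gamma)L}\Big\rfloor\le m\le N .$$

For $i\le m'$, Eq. (4) gives $T_i\le2^{\kappa-2\ell}$. So the classes modulo $T_i$ with fewer than $2^\ell$ elements contain at most $2^{\kappa-\ell}$ elements of $S$ in total. Thus $\Pr[c(T_i)<2^\ell]\le2^{-\ell}\le\eta$.

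By Lemma 5 and (2), outside an event of probability $2\eta N\le1/100$ we have $c(A_i)\le\theta c(A_{i-1})$ for all $i\le m'$. Let $\varphi=(1-\gamma)/(1+\gamma)^2$, which lies in $[1-3\gamma,1]$. Outside that event,

$$\log c(A_m)\le\kappa-(1-\gamma)\ell m'\le\kappa-\varphi(\kappa-2\ell)+\ell\le3\gamma k+3\ell .\qquad∎$$

**Lemma 7.** Let $b$ be arbitrary, let $k\ge1$, and put $m=\lceil8k/\ell\rceil$. Choose a seed $y$, an index $i\in\{1,\dots,m\}$ and base primes $p,p'$, uniformly and independently. Let $B=\operatorname{lcm}(T_i,p,p')$. Then $\log B\le12\rho k+3\ell$, and the least common multiple of seven independent copies of $B$ is $(2^k,2^{-7})$-isolating.

*Proof.* The size bound follows from (4), because $i-1\le8k/\ell$ and $L\le3\ell/2$.

Let $|S|\le2^k$. For any $x$ and $y$, the $m$ ratios $c(A_j)/c(A_{j-1})$ are at most $1$, and their product is at least $2^{-k}$. Since $\theta\le2^{-\ell/2}$, no more than $2k/\ell\le m/4$ of them can be at most $\theta$. Averaging Lemma 5 over $i$ gives

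$$\Pr[c(T_i)\ge2^\ell]\le\tfrac14+\eta .$$

Suppose that $c(T_i)<2^\ell$. By (3), the probability that another member of this class agrees with $x$ modulo both $p$ and $p'$ is at most $2^\ell(N2^{-\ell})^2\le(N\eta)^2$. So $B$ fails to isolate $x$ with probability at most $1/4+\eta+(N\eta)^2<1/2$.

For the last claim, condition on the earlier copies and on the class of $x$ modulo their least common multiple. This class has at most $2^k$ elements, and $x$ is uniform in it. The next copy therefore isolates $x$ in it with probability at least $1/2$. ∎

**Theorem 8.** Let $2\le K\le n$ and $0<\varepsilon\le1$.

(a) There is a $(K,1/50)$-isolating list of $\Gamma^{O(1)}$ windows, each at most $K^{1+\varepsilon}\Gamma^{O(1)}$. It can be computed deterministically in time $\Gamma^{O(1)}$.

(b) There is a $(K,1/50)$-isolating list of $N^{O(1/\varepsilon)}$ windows, each at most $K^{84N^\varepsilon}N^{O(1)}$. It can be computed deterministically in time $N^{O(1/\varepsilon)}$.

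*Proof.* Let $k=\log K$.

(a) Take $\gamma=\varepsilon/400$ and $b=\lceil2\ell/\gamma\rceil$. Then $\rho\le e^{\gamma/2}\le1+\gamma$. Let $A$ be the window of Lemma 6. Independently, let $B_1,\dots,B_7$ be the windows of Lemma 7 with $k_1=3\gamma k+3\ell$ in place of $k$. Put

$$q=\operatorname{lcm}(A,B_1,\dots,B_7).$$

Let $|S|\le K$. With probability at least $99/100$, the class of $x$ modulo $A$ has at most $2^{k_1}$ elements. Given $A$ and such a class, Lemma 7 applies to that class. The total failure probability is at most $1/100+1/128<1/50$.

Since $\rho\le3/2$,

$$\log q\le k+7(18k_1+3\ell)\le(1+\varepsilon)k+400\ell .$$

List $q$ once for each outcome of the random choices. These consist of eight seeds, fourteen base primes, and seven indices from a range of size $O(N)$. As $\ell b=O(\varepsilon^{-3}\log^2(N/\varepsilon))$, the list has length $\Gamma^{O(1)}$. The base primes, the selectors and each window can be computed in time $\Gamma^{O(1)}$.

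(b) Take $\gamma=1/2$, so that $\ell=O(\log N)$, and take $b=\lceil\ell/(\varepsilon\ln N)\rceil=O(1/\varepsilon)$. Then $\rho\le N^\varepsilon$. Use Lemma 7 alone, with parameter $k$. Its window has logarithm at most $84N^\varepsilon k+21\ell$, and there are $N^{O(1/\varepsilon)}$ outcomes. ∎

To let the decoder locate a carrier without scanning all specimens, we refine each window.

**Definition 9.** The *extension* $Q^+$ of a list $Q=(q_1,\dots,q_w)$ consists of the windows $q_j$ and $q_jp$, where $1\le j\le w$ and $p$ runs over the first $N$ primes.

Extension multiplies the weight and the number of queries by $N^{O(1)}$.

**Lemma 10.** Consider $w$ windows, each at most $M$, whose prime factors are all at most $X$. Each window can be replaced by a multiple of itself so that the design becomes light and all windows are at most $2\sqrt{nM}+O((X+w^2)M)$.

*Proof.* By Chebyshev's estimates, there is $X_0=O(X+w^2)$ with $X_0>X$ such that $[Z,2Z]$ contains at least $w$ primes for every $Z\ge X_0$. Put $Z_j=\max(X_0,\sqrt{n/q_j})$, and choose distinct primes $p_j^*\in[Z_j,2Z_j]$. None of them divides an original window. For $i\ne j$,

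$$\operatorname{lcm}(q_ip_i^*,q_jp_j^*)=p_i^*p_j^*\operatorname{lcm}(q_i,q_j)\ge p_i^*p_j^*\sqrt{q_iq_j}\ge n .$$

Finally, $q_jp_j^*\le2\sqrt{nq_j}+2X_0q_j$. ∎

### D. Comparison to Earlier Chinese Designs

Table I compares the resulting designs with their predecessors. The guarantees in its last two rows are proved in Section IV.

**TABLE I. Chinese designs that find every set of $d$ carriers**

| Design | Readings | Light | Weight | Queries |
|---|---|---|---|---|
| Erlich et al. [1] | presence/absence | yes | $d+1$ | at least $d\sqrt n$ |
| Eppstein et al. [2] | presence/absence | no | $O\big(\frac{d\log n}{\log(d\log n)}\big)$ | $O\big(\frac{d^2\log^2n}{\log(d\log n)}\big)$ |
| Corollary 14 | counts | yes | $\Gamma^{O(1)}$ | $\sqrt{nd}\,d^\varepsilon\,\Gamma^{O(1)}$ |
| Theorem 13 | counts | no | $\Gamma^{O(1)}$ | $d^{1+\varepsilon}\,\Gamma^{O(1)}$ |

## IV. RECONSTRUCTION ALGORITHM

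### A. Decoding by Medians

Let $Q=(q_1,\dots,q_w)$ be $(6d,1/50)$-isolating, and let $f\in\mathbb R^n$ be arbitrary. The input is a list of numbers $Y[a\bmod q]$, for $q\in Q^+$, each within $\zeta$ of $f[a\bmod q]$. The *median* of $w$ numbers means the $\lceil w/2\rceil$-th smallest.

The decoder stores a vector $g$ with at most $d$ nonzero entries, initially zero. One round has four steps.

1. **Subtract.** Compute $D[a\bmod q]=Y[a\bmod q]-g[a\bmod q]$ for all queries.
2. **Locate.** Do the following for each $j$ and each class $a$ modulo $q_j$. For each of the first $N$ primes $p$, this class splits into $p$ classes modulo $q_jp$. Choose one with the largest $|D|$ and record its residue modulo $p$. Compute the least nonnegative integer with the $N$ recorded residues. If it lies in $[n]$, add it to this round's candidate set $C$.
3. **Estimate.** Put $v_x=g_x+\operatorname{median}_jD[x\bmod q_j]$ for $x\in C$, and $v_x=g_x$ otherwise.
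4. **Prune.** Obtain the new vector $g^+$ from $v$ by keeping $d$ entries of largest magnitude.

There are at most $\sum_jq_j$ candidates, and vectors are stored by their nonzero entries. A round therefore takes $(d+\max_jq_j)(wN)^{O(1)}$ arithmetic operations and comparisons.

### B. Convergence

For $z\in\mathbb R^n$, define the interference at $x$ in the $j$-th window by

$$\nu_j(x)=\sum_{x'\ne x,\ x'\equiv x\ (\mathrm{mod}\ q_j)}|z_{x'}| .$$

Let $\mu(x)$ be the $\lceil w/2\rceil$-th largest of $\nu_1(x),\dots,\nu_w(x)$.

**Lemma 11.** For every $U\subseteq[n]$ with $|U|\le2d$, we have $\sum_{x\in U}\mu(x)\le\|z\|_1/4$.

*Proof.* Let $\delta=1/50$ and $M=\sum_{x\in U}\mu(x)$. Put $u_x=\max(|z_x|,\mu(x))$ on $U$ and $u_x=|z_x|$ elsewhere. Then $\|u\|_1\le\|z\|_1+M$. Let $\nu'_j\ge\nu_j$ be the interference of $u$, and put

$$I=\frac1w\sum_j\sum_{x\in U}\min\big(u_x,\nu_j'(x)\big).$$

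For each $x\in U$, the minimum is at least $\mu(x)$ for at least half of the indices $j$. So $I\ge M/2$.

For an upper bound, sort $[n]\setminus U$ by decreasing $u$. Cut it into blocks $S_0,S_1,\dots$ of size $2d$, the last possibly smaller. Let $S=U\cup S_0$, and order $S$ by decreasing $u$. Call $x\in S$ a *follower* for $q_j$ if it is congruent to an earlier element of $S$.

In the sum defining $I$, a follower contributes at most its own value of $u$. The first element of $S$ in a class contributes at most the total value of the rest of that class. Hence the $j$-th inner sum is at most

$$2\sum_{x\text{ a follower}}u_x\;+\sum_{\substack{x\notin S\text{ congruent to}\\ \text{an element of }S}}u_x . \tag{5}$$

A follower that lies in an initial segment $S'$ of $S$ is not isolated in $S'$. On average over $j$, the segment $S'$ therefore contains at most $\delta|S'|$ followers. The restriction of $u$ to $S$ is a nonnegative combination of indicators of initial segments. So the first term of (5) averages at most $2\delta\|u\|_1$.

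For $i\ge1$, the set $S\cup S_i$ has at most $6d$ elements. On average, at most $6\delta d$ elements of $S_i$ are thus congruent to an element of $S$. Each of them has value at most $\frac1{2d}\sum_{x\in S_{i-1}}u_x$. So the second term of (5) averages at most $3\delta\|u\|_1$.

Altogether, $M/2\le5\delta\|u\|_1\le(\|z\|_1+M)/10$, which gives $M\le\|z\|_1/4$. ∎

**Theorem 12.** Under the assumptions of Section IV-A, after $i$ rounds,

$$\|f-g\|_1\le2\sigma_d(f)+16d\zeta+2^{-i}\|f\|_1 .$$

*Proof.* Consider one round, and define $\nu_j$ and $\mu$ from $z=f-g$. We claim that

$$|v_x-f_x|\le\mu(x)+2\zeta\qquad\text{for all }x\in[n]. \tag{6}$$

First let $x\in C$. The number $D[x\bmod q_j]-z_x$ has magnitude at most $\nu_j(x)+\zeta$, and the median of these $w$ numbers is $v_x-f_x$. At least $\lceil w/2\rceil$ of them are as large in magnitude as their median. This gives (6).

Next, suppose that $|z_x|>\nu_j(x)+2\zeta$ for some $j$. Then, for each $p$ in step 2, the subclass containing $x$ has a strictly larger $|D|$ than every other subclass of the class of $x$. The first $N$ primes have product at least $n$, so $x$ enters $C$. Consequently, if $x\notin C$, then $|v_x-f_x|=|z_x|\le\nu_j(x)+2\zeta$ for every $j$. Again (6) holds.

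Let $F$ index $d$ largest entries of $f$ in magnitude, and let $G$ be the $d$ indices kept in step 4. Since $\sum_{F\setminus G}|v_x|\le\sum_{G\setminus F}|v_x|$,

$$\begin{aligned}\|f-g^+\|_1&=\sum_{G}|f_x-v_x|+\sigma_d(f)+\sum_{F\setminus G}|f_x|-\sum_{G\setminus F}|f_x|\\&\le\sigma_d(f)+2\sum_{F\cup G}|f_x-v_x| .\end{aligned}$$

By (6) and Lemma 11, this is at most $\sigma_d(f)+8d\zeta+\frac12\|f-g\|_1$. Induction on the number of rounds finishes the proof. ∎

### C. Carrier Screens

**Theorem 13.** For all $n\ge16$, $1\le d\le n$ and $0<\varepsilon\le1$, there is a Chinese design with weight $\Gamma^{O(1)}$ and

$$t\le d^{1+\varepsilon}\,\Gamma^{O(1)}$$

whose exact counts determine every genotype vector with at most $d$ nonzero entries. The windows are computed deterministically in time $\Gamma^{O(1)}$. The vector is recovered deterministically in $d^{1+\varepsilon}\Gamma^{O(1)}$ operations.

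*Proof.* Take the extension of the list in Theorem 8(a) with $K=\min(6d,n)$. Apply Theorem 12 with $\zeta=0$, $\sigma_d(f)=0$ and $\|f\|_1\le2d$. The vector $g$ stays integral. After $\lceil\log d\rceil+2$ rounds its error is below $1$, so $g=f$. ∎

For $d\ge2$, the choice $\varepsilon=\min\{1,(\log^2N/\log d)^{1/4}\}$ gives

$$t\le d\cdot2^{O\left((\log d)^{3/4}(\log N)^{1/2}+\log^2N\right)}=d\,n^{o(1)} .$$

For $d\le n/2$, Lemma 2 shows that this is optimal up to the factor $n^{o(1)}$, even among designs that are not periodic.

Theorem 8(b) gives a different trade-off. For fixed $\varepsilon<1/2$ and $\log d\le N^{1-2\varepsilon}$, the same decoder works with weight polynomial in $\log n$ and with $n^{o(1)}$ queries.

**Corollary 14.** For the same $n$, $d$ and $\varepsilon$, there is a light Chinese design with weight $\Gamma^{O(1)}$ and $t\le\sqrt{nd}\,d^\varepsilon\,\Gamma^{O(1)}$ whose exact counts determine every genotype vector with at most $d$ nonzero entries.

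*Proof.* Apply Lemma 10 to the design of Theorem 13, with $X=\Gamma^{O(1)}$ and $M=d^{1+\varepsilon}\Gamma^{O(1)}$, and use $d\le\sqrt{nd}$. The counts for a window are sums of the counts for any multiple of it. ∎

With $\varepsilon$ chosen as above, this is $\sqrt{nd}\,n^{o(1)}$ queries. At $d=\sqrt n$, where disjunct designs cannot beat individual testing, a light Chinese design thus needs only $n^{3/4+o(1)}$ queries. An unrestricted Chinese design needs $n^{1/2+o(1)}$.

## V. APPLICATION TO FOURIER SAMPLING

Sampling a trigonometric sum at $q$ equally spaced points reveals the class sums of its coefficients modulo $q$. A Chinese design is therefore also a sampling scheme [8]. To use only samples on the original grid, we smooth with a Gaussian, as in [16].

Write $e(u)=\exp(2\pi\mathrm iu)$. In this section, exact arithmetic operations, comparisons and evaluations of the exponential function have unit cost.

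**Theorem 15.** Let $n\ge16$, $1\le d\le n$ and $0<\varepsilon\le1$. There is a deterministic algorithm with the following property. For any $f\in\mathbb C^n$, it reads $d^{1+\varepsilon}\Gamma^{O(1)}$ of the numbers

$$F_m=\sum_{x\in[n]}f_x\,e(xm/n),\qquad m\in[n],$$

at positions that do not depend on $f$. In $d^{1+\varepsilon}\Gamma^{O(1)}$ operations it outputs a vector $g$ with at most $4Nd$ nonzero entries such that

$$\|f-g\|_1\le18\,\sigma_d(f)+2^{-N^2}\|f\|_1 .$$

*Proof.* Extend $f$ and $F$ periodically to $\mathbb Z$. Norms of $f$ still refer to one period. Put $h_x=f_x\exp(-\pi x^2/n^2)$. Poisson summation gives

$$H(u):=\sum_{x\in\mathbb Z}h_x\,e(xu)=\sum_{m\in\mathbb Z}F_m\exp\big(-\pi(nu-m)^2\big). \tag{7}$$

For any window $q$,

$$\sum_{x\equiv a\ (\mathrm{mod}\ q)}h_x=\frac1q\sum_{j\in[q]}H(j/q)\,e(-aj/q). \tag{8}$$

On any translate of $\mathbb Z$, the function $\exp(-\pi s^2)$ sums to at most $2$. The terms with $|s|\ge N$ sum to at most $\tau=3\exp(-\pi N^2)$.

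We make two truncations. First, keep only the terms of (7) with $|nu-m|\le N$. Since $|F_m|\le\|f\|_1$, this evaluates $H(u)$ within $\tau\|f\|_1$ from at most $2N+1$ samples. Second, let $h'$ be the restriction of $h$ to $-Nn\le x<Nn$. The discarded entries have $\ell_1$ norm at most $\tau\|f\|_1$.

By (8), one fast Fourier transform of length $q$ now gives all class sums of $h'$ modulo $q$, each within $\zeta=2\tau\|f\|_1$.

After a shift of indices, $h'$ is a vector of length $n'=2Nn$. Put $d'=2Nd$. Deleting all copies of the $d$ largest entries of $f$ shows that $\sigma_{d'}(h')\le2\sigma_d(f)$. Also $\|h'\|_1\le2\|f\|_1$.

Take the design of Theorem 13 for $n'$ and $d'$, which has $d^{1+\varepsilon}\Gamma^{O(1)}$ queries. Run $2N^2$ rounds of the decoder on the real and imaginary parts separately. By Theorem 12, we obtain a vector $\tilde h$ with at most $2d'$ nonzero entries and

$$\|h'-\tilde h\|_1\le8\sigma_d(f)+\big(128Nd\,\tau+2^{2-2N^2}\big)\|f\|_1 .$$

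Put $g_{x\bmod n}=\tilde h_x\exp(\pi x^2/n^2)$ for $-n/2\le x<n/2$. This multiplies the error by at most $\exp(\pi/4)<2.2$. Since $d\le2^N$ and $N\ge4$, the stated bound follows. ∎

## VI. CONCLUSION

The quadratic cost of Chinese remainder pooling comes from ignoring counts, and periodic pools do not force it. With counts, explicit composite windows bring the number of queries within a factor $n^{o(1)}$ of the counting bound. Decoding is deterministic and has the same cost, and the same windows give a deterministic sparse Fourier transform.

The constants are far too large for a present-day screen, and three mathematical questions remain open. First, we do not know whether weight $\operatorname{polylog}n$ is compatible with $d^{1+\varepsilon}\operatorname{polylog}n$ queries for Chinese designs. Second, we have not shown that $\sqrt{nd}$ is optimal for light designs. Our proof needs windows with common factors, so it says nothing about the pairwise coprime windows chosen in [1]. Third, Theorem 15 controls the error in $\ell_1$ only, and it does not provide a restricted isometry in $\ell_2$.

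## REFERENCES

[1] Y. Erlich, A. Gordon, M. Brand, G. J. Hannon and P. P. Mitra, "Compressed genotyping," arXiv:0909.3691, 2009.

[2] D. Eppstein, M. T. Goodrich and D. S. Hirschberg, "Improved combinatorial group testing algorithms for real-world problem sizes," *SIAM J. Comput.*, vol. 36, 2007.

[3] A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," *Probl. Inf. Transm.*, vol. 18, 1982.

[4] X. Huang and H. Liu, "The asymptotic Erdős–Frankl–Füredi cover-free conjecture," arXiv:2610.22021, 2026.

[5] Y. Hu and L. Zhang, "A proof of the strong Erdős–Frankl–Füredi cover-free conjecture," arXiv:2610.24442, 2026.

[6] G. Cormode and S. Muthukrishnan, "Combinatorial algorithms for compressed sensing," *Proc. SIROCCO*, 2006.

[7] S. Ganguly and A. Majumder, "CR-precis: a deterministic summary structure for update data streams," *Proc. ESCAPE*, 2007.

[8] M. A. Iwen, "Combinatorial sublinear-time Fourier algorithms," *Found. Comput. Math.*, vol. 10, 2010.

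[9] B. Lund and A. Potukuchi, "On the list recoverability of randomly punctured codes," arXiv:2005.02478, 2020.

[10] J. Matoušek, A. Přívětivý and P. Škovroň, "How many points can be reconstructed from k projections?" *SIAM J. Discrete Math.*, vol. 22, 2008.

[11] "A quadratic lower bound for lattice sets not determined by their X-rays," arXiv:2612.15212, 2026.

[12] P. Indyk, "Explicit constructions for compressed sensing of sparse signals," *Proc. SODA*, 2008.

[13] V. Guruswami, C. Umans and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

[14] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," *Proc. Allerton*, 2008.

[15] M. Cheraghchi and P. Indyk, "Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform," *ACM Trans. Algorithms*, vol. 13, 2017.

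[16] S. Merhi, R. Zhang, M. A. Iwen and A. Christlieb, "A new class of fully discrete sparse Fourier transforms: faster stable implementations with guarantees," *J. Fourier Anal. Appl.*, vol. 25, 2019.

[17] Y. Li and V. Nakos, "Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee," *Proc. ICALP*, 2020.

[18] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," *Proc. SODA*, 2016.

[19] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

[20] L. Trevisan, "Extractors and pseudorandom generators," *J. ACM*, vol. 48, 2001.

[21] R. Raz, O. Reingold and S. Vadhan, "Extracting all the randomness and reducing the error in Trevisan's extractors," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[22] A. Ta-Shma, C. Umans and D. Zuckerman, "Lossless condensers, unbalanced expanders, and extractors," *Combinatorica*, vol. 27, 2007.

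[23] T. M. Chan and M. Lewenstein, "Clustered integer 3SUM via additive combinatorics," *Proc. STOC*, 2015.

[24] R. Berinde, P. Indyk and M. Ružić, "Practical near-optimal sparse recovery in the L1 norm," *Proc. Allerton*, 2008.

[25] J. B. Rosser and L. Schoenfeld, "Approximate formulas for some functions of prime numbers," *Illinois J. Math.*, vol. 6, 1962.
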